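# Alice Without Her Alignment Matrix: Stabilization Thresholds When Both $A$ and $B$ Follow a Slow Hidden Gauss–Markov Process

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much drift feedback can withstand when both the state matrix and the input matrix of a linear system are hidden. The system has $n$ exactly observed states, $m$ inputs and Gaussian noise. Its coefficients fluctuate around arbitrary means as i.i.d. stationary first-order Gauss–Markov processes with known statistics. The thresholds are obtained in the limit of long correlation time.

For $m\ge n$ we find the exact critical size $\sigma_*$ of the one-step drift. Below it, a Follow-the-Leader algorithm that probes on a vanishing fraction of the steps keeps the state bounded in probability. Above it, the state diverges exponentially under every policy. For zero-mean coefficients, $\sigma_*=0.943\ldots$ when $m=n=1$, and $\sigma_*\sim\pi/(\sqrt e\,n\log n)$ when $m=n\to\infty$. For $m<n$ the critical drift tends to zero, and we find its exponent, which is set by $\lceil n/m\rceil$.

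## 1 Introduction

*It takes all the running you can do, to keep in the same place. – Lewis Carroll*

The algorithm *Alice* of Zhao and Sun (2019) starts with no stabilizing gain and no training data. It does know the input matrix $B$, which lets it work out what any other action would have done, and it follows the leader on those hindsight losses. In simulations it survives a state matrix that changes online, although no theorem covers that case.

Two questions follow. How fast may the environment change before every learner fails? And how much is the knowledge of $B$ worth?

Once $B$ also drifts unseen, this is a dual control problem (Feldbaum, 1960). An input moves the state, adds uncertainty and gathers information all at once. The plant also comes arbitrarily close to losing controllability infinitely often. This paper shows that for slow Gauss–Markov drift the limit of all policies can still be computed.

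**Related Work:** The model with Gauss–Markov coefficients and unknown gain goes back to Åström and Wittenmark (1971). The closest sharp results remove one of its difficulties.

- In the uncertainty threshold principle of Athans et al. (1977), and in the control capacity of Ranade and Sahai (2019), the coefficients are independent in time, so nothing can be learned.
- Meyn and Caines (1987) obtain the mean-square condition $\sigma<1$ for one Gauss–Markov coefficient with a known gain. Guo (1990) gives sufficient conditions for time-varying stochastic systems of higher order.
- Xue and Guo (2001) and, in continuous time, Z. Guo (2026) give exact criteria for Markov jump systems.

Yu et al. (2023) bound the state under adversarial variation, assuming a known compact set of stabilizable models. Rantzer (2025) solves a minimax dual control problem for a class of constant, fully actuated plants. Tsiamis et al. (2022) show that the controllability index governs the difficulty of learning a constant plant. We know of no earlier sharp threshold in which both $A_t$ and $B_t$ are hidden, continuously distributed and correlated in time.

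**Major Contributions:** In the model of Section 2, each coefficient has standard deviation $s$ and one-step innovation $\sigma=s\kappa$. Slow drift means $\kappa\to0$, with the dimensions fixed.

1) For $m\ge n$, the critical value of $\sigma$ converges to a constant $\sigma_*$ given by the determinant formula (5). The converse covers every randomized, nonlinear or probing policy (Theorem 1).

2) An explicit algorithm attains $\sigma_*$. It is certainty equivalent on all but a vanishing fraction of the steps (Theorem 2).

3) For $m<n$ and $s=\kappa^{-\theta}$, the critical exponent is $\theta=1/\lceil n/m\rceil$ (Theorem 3).

4) The constant $\sigma_*$ is evaluated (Theorem 4 and Section 5). Compared with the limit of a known input matrix, a zero-mean hidden one lowers $\sigma_*$ by a factor of exactly $2$ when $m=n=1$. The factor is asymptotic to $\frac2\pi\log n$ when $m=n\to\infty$, and is bounded when $m/n\to\beta>1$.

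Stability here means boundedness in probability. We make no claim about mean-square stability, or about the exact threshold at a fixed correlation time.

## 2 Preliminaries

The state $x_t\in\mathbb R^n$ and the input $u_t\in\mathbb R^m$ obey
$$x_{t+1}=A_tx_t+B_tu_t+w_{t+1}=\Theta_tz_t+w_{t+1},\qquad \Theta_t=[A_t\ B_t],\quad z_t=\binom{x_t}{u_t}, \tag{1}$$
with $x_0$ deterministic. For an arbitrary fixed matrix $\bar\Phi$, the coefficients are
$$\Theta_t=s\Phi_t,\qquad \Phi_{t+1}-\bar\Phi=a(\Phi_t-\bar\Phi)+\kappa G_{t+1},\qquad \kappa=\sqrt{1-a^2},\qquad \sigma=s\kappa. \tag{2}$$

**Assumption 1:** $0<a<1$, $s>0$, and all entries of $\Phi_0-\bar\Phi$, $G_t$ and $w_t$ are independent standard Gaussians.

**Assumption 2:** $u_t$ is a measurable function of $x_0,\dots,x_t$ and an independent random seed. The policy may depend on $a,s,\bar\Phi$.

Rescaling $x$ and $u$ covers any other noise level and a separate amplitude for $B_t$. The state is *bounded in probability* if $\sup_t\mathbb P(|x_t|>r)\to0$ as $r\to\infty$.

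We write $\|\cdot\|$ for the operator norm, $\operatorname{smin}$ for the least singular value, and $V_t=1+|x_t|$. The field $\mathcal F_t$ is generated by $x_0,u_0,\dots,u_{t-1},x_t$.

**A determinant.** For vectors $\zeta=(\zeta_1,\dots,\zeta_T)$, let $\Gamma_a(\zeta)$ be the Gram matrix of the tensors $k_i\otimes\zeta_i$, where $k_i=(a^{i-1},\dots,a,1,0,\dots,0)\in\mathbb R^T$. In particular,
$$\Gamma(\zeta):=\Gamma_1(\zeta)=[\min(i,j)\,\zeta_i^{\rm T}\zeta_j]_{i,j\le T}.$$
A Gram determinant is the squared norm of an exterior product, and the $k_i$ form a unit triangular array. Hence:

- **(G1)** $\det\Gamma_a(\zeta)$ is a positive semidefinite quadratic form in each $\zeta_i$ separately.
- **(G2)** $\det\Gamma_a(\zeta)\ge\prod_i|\zeta_i|^2$.
- **(G3)** $\Gamma_a(\Pi\zeta)\preceq\Gamma_a(\zeta)$ whenever $\|\Pi\|\le1$, with $\Pi$ applied to each vector.

For $D\succ0$ and independent $g_i\sim\mathcal N(0,I_n)$, define
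$$h_\varepsilon(T,D)=\mathbb E\log\det\big(\Gamma(D^{1/2}g)+\varepsilon I_T\big),\qquad \Lambda(D)=\lim_{T\to\infty}\frac{h_0(T,D)}{2T}. \tag{3}$$
Lemma 4.1 shows that the limit exists. By (G3),
$$D\preceq cD',\ c\ge1\quad\Longrightarrow\quad h_\varepsilon(T,D)\le h_\varepsilon(T,D')+T\log c. \tag{4}$$
For $\Phi=[A\ B]$ with $\operatorname{rank}B=n$, put $J(\Phi)=\binom{I}{-B^\dagger A}$. When $m\ge n$, the **critical drift** is
$$\sigma_*=\exp\big(-\mathbb E\,\Lambda(D(\Phi_0))\big),\qquad D(\Phi)=J(\Phi)^{\rm T}J(\Phi)=I+A^{\rm T}(BB^{\rm T})^{-1}A. \tag{5}$$
It depends only on $n$, $m$ and $\bar\Phi$.

**Gaussian facts.** Let $g$ be a standard Gaussian vector and $q\neq0$ a positive semidefinite quadratic form.

- **(F1)** For every $v$, the variable $q(v+g)$ stochastically dominates $q(g)$ (Anderson, 1955).
- **(F2)** $\mathbb Eq^2\le3(\mathbb Eq)^2$ and $\mathbb P(q\le\varepsilon\,\mathbb Eq)\le\sqrt{e\varepsilon}$. The second bound follows from $\mathbb Ee^{-\lambda q}\le(1+2\lambda\mathbb Eq)^{-1/2}$.
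- **(F3)** An $n\times k$ matrix, $k\ge n$, with independent unit-variance Gaussian entries and any mean satisfies $\mathbb P(\operatorname{smin}\le\varepsilon)\le n^{3/2}\varepsilon$. Indeed, on this event some row is within $\sqrt n\,\varepsilon$ of the span of the others.

By (F3), $\log\|D(\Phi_0)\|$ has moments of all orders.

## 3 *Red Queen*

*Alice* replays her past with a different gain. Without $B$ this replay is unavailable, so the algorithm *Red Queen* replays the past with a different model. At time $t$ she minimizes
$$\sum_{i<t}|x_{i+1}-M_iz_i|^2+\frac1{\sigma^2}\sum_{i<t}\|M_{i+1}-s\bar\Phi-a(M_i-s\bar\Phi)\|_F^2+\frac1{s^2}\|M_0-s\bar\Phi\|_F^2$$
over $M_0,\dots,M_t$, and keeps the last matrix $\hat\Theta_t=[\hat A_t\ \hat B_t]$.

This leader is computed by the Kalman recursion, started from $\hat\Theta_0=s\bar\Phi$ and $P_0=s^2I$:
$$\begin{aligned}
S_t&=1+z_t^{\rm T}P_tz_t,& x_{t+1}&=\hat\Theta_tz_t+\sqrt{S_t}\,g_{t+1},\\
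P_t^+&=P_t-P_tz_tz_t^{\rm T}P_t/S_t,& P_{t+1}&=a^2P_t^++\sigma^2I,\\
&&\hat\Theta_{t+1}&=(1-a)s\bar\Phi+a\big(\hat\Theta_t+g_{t+1}z_t^{\rm T}P_t/\sqrt{S_t}\big).
\end{aligned}\tag{6}$$
The equation for $x_{t+1}$ defines $g_{t+1}$.

Under any policy, the rows of $\Theta_t$ given $\mathcal F_t$ and $u_t$ are independent Gaussians with means $\hat\Theta_t$ and common covariance $P_t$. No moment condition on $z_t$ is needed (Chen et al., 1989). Thus $g_{t+1}$ is standard Gaussian and independent of $(\mathcal F_t,u_t)$. The recursion also gives
$$\sigma^2I\preceq P_t\preceq s^2I,\qquad z_t^{\rm T}P_t^+z_t\le1,\qquad P_{t+j}\preceq P_t^++j\sigma^2I\quad(j\ge1). \tag{7}$$

---
***Red Queen*** $(a,s,\bar\Phi)$, for $m\ge n$

Set $L=\lceil(\log s)^2\rceil$.

For $t=0,1,2,\dots$, with $j=t\bmod L$:

- If $j<m$: play $u_t=sV_te_{j+1}$.
- Else: play $u_t=K_tx_t$, where $K_t=-\hat B_t^\dagger\hat A_t$ if $\operatorname{smin}(\hat B_t)\ge1$, and $K_t=0$ otherwise.
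- Observe $x_{t+1}$ and update by (6).

End For

---

### 3.1 *Red Queen*, Dual Control and Follow-the-Leader

Apart from $m$ probes per epoch, *Red Queen* cancels the predicted next state with the shortest input. A dual controller has other options. It can cancel only in part, steer the state toward poorly known directions, or hedge with spare inputs. Theorem 1 shows that none of these changes the limiting threshold. Partial cancellation is too expensive, steering is ruled out by (F1), and hedging by (G3).

## 4 Analysis of *Red Queen*

### 4.1 Existence of the Critical Drift and Two Tools

**Lemma 4.1.** *The limit in (3) exists and is finite. As $\varepsilon\downarrow0$, the quantity $\Lambda_\varepsilon(D):=\limsup_T h_\varepsilon(T,D)/2T$ decreases to $\Lambda(D)$. For $D\succeq I$ and $0\le\varepsilon\le1$,*
$$-C_n\le h_\varepsilon(T,D)/T\le C_n+\log\|D\|. \tag{8}$$

*Proof:* Given $g$, the matrix in (3) is the covariance of $y_i=\vartheta_i^{\rm T}g_i+\sqrt\varepsilon\,\omega_i$. Here $\vartheta$ is a random walk from $0$ with $\mathcal N(0,D)$ steps, and $\omega$ is standard white noise. Cut time into blocks of length $\ell\ge n$. The determinant is the product, over blocks, of the determinants of their conditional covariances given the past.

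Consider a block that follows time $r\geq\ell$. Estimate $\vartheta_r$ by solving the last $n$ equations $y_i=\vartheta_r^{\rm T}g_i$. This shows that its conditional covariance is at most $\Xi D$, where $\Xi$ depends only on $D$ and $g_{r-n+1},\dots,g_r$. By (F3), $\mathbb E\log(1+\Xi)<\infty$.

The conditional covariance of the block is therefore at most $H+\varepsilon I+\Xi H'$. Here $H=\Gamma(D^{1/2}g)$ and $H'=[g_i^{\rm T}Dg_j]$ are built from that block alone. Since $H'\preceq H$ and $\operatorname{rank}H'\le n$, the determinant is at most $(1+\Xi)^n\det(H+\varepsilon I)$. Hence
$$\limsup_{T}h_\varepsilon(T,D)/T\le\big(h_\varepsilon(\ell,D)+C_D\big)/\ell\qquad(0\le\varepsilon\le1).$$
Taking $\varepsilon=0$ and the lower limit in $\ell$ proves existence. Letting $\varepsilon\downarrow0$ and then $\ell\to\infty$ proves the second claim. The lower bounds come from (G2). The upper bound in (8) follows from the case $D=I$, $\varepsilon=1$ and (4). ∎

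**Lemma 4.2.** *In (6), with any initial covariance, put $\zeta_i=z_{r+i}/\sqrt{S_{r+i-1}}$ for $1\le i\le T$. Then*
$$\frac{S_{r+T}}{S_r}=\det\Big(\operatorname{diag}(S_{r+i-1}^{-1})+\big[a^{i+j-2}\zeta_i^{\rm T}(P_{r+1}-\sigma^2I)\zeta_j\big]+\sigma^2\Gamma_a(\zeta)\Big). \tag{9}$$
*The middle matrix is positive semidefinite and has rank at most $n+m$.*

*Proof:* The identity is algebraic, so treat the $z_t$ as fixed. Then $S_{r+1},\dots,S_{r+T}$ are the successive prediction variances of the outputs of one row whose covariance at time $r+1$ is $P_{r+1}$. Their product is the determinant of the covariance of those outputs. Divide its $i$th row and column by $\sqrt{S_{r+i-1}}$, and the product telescopes. ∎

**Lemma 4.3.** *Cut time into epochs of length $L$, and put $X_k=\log V_{kL}$. Suppose there are events $\mathcal E_k\in\mathcal F_{(k+1)L}$ and variables $\xi_k$ and $Q_k\ge0$, with uniformly bounded fourth moments, such that:*

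1. *$\log V_t\le X_k+Q_k$ throughout epoch $k$;*
2. *$X_{k+1}\le X_k+\xi_k$ on $\mathcal E_k$, and $X_{k+1}\le Q_k$ off $\mathcal E_k$;*
3. *$\mathbb E[\xi_k\mid\mathcal F_{kL}]\le\mathbb E[f(\Phi_{kL})\mid\mathcal F_{kL}]$, where $\mathbb Ef(\Phi_0)^4<\infty$ and $\mathbb Ef(\Phi_0)=-\gamma<0$.*

*Then the state is bounded in probability.*

*Proof:* Replacing $\xi_k$ by $\mathbb E[\xi_k\mid\mathcal F_{(k+1)L}]$ preserves the hypotheses.

Let $\mathcal P$ be the $L$-step transition operator of $\Phi$. The operator $\mathcal P^j-\mathbb E$ has norm $a^{jL}$ on $L^2$ and at most $2$ on $L^\infty$. By interpolation its norm on $L^4$ is at most $\sqrt2a^{jL/2}$. Thus $\psi=\sum_{j\ge0}(\mathcal P^jf+\gamma)$ lies in $L^4$ and satisfies $\psi-\mathcal P\psi=f+\gamma$.

Put $\psi_k=\mathbb E[\psi(\Phi_{kL})\mid\mathcal F_{kL}]$. Then $\xi_k+\psi_{k+1}-\psi_k$ has conditional mean at most $-\gamma$. So $\sum_{i=j}^{k-1}\xi_i$ is at most $-\gamma(k-j)+\psi_j-\psi_k$ plus a sum of $k-j$ martingale differences bounded in $L^4$.

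For $t$ in epoch $k$, go back to the last earlier epoch in which $\mathcal E$ failed. With $Q_{-1}=X_0$,
$$\log V_t\le\max_{0\le j\le k}\Big(Q_{j-1}+\sum_{i=j}^{k-1}\xi_i+Q_k\Big).$$
Burkholder's and Markov's inequalities give $\mathbb P(\log V_t>r)\le C\sum_{l\ge0}(l+1)^2(r+\gamma l)^{-4}$. This tends to zero as $r\to\infty$, uniformly in $t$. ∎

### 4.2 At Least as Many Inputs as States

In this subsection $n,m,\bar\Phi,\sigma$ are fixed and $a\uparrow1$, so that $s\to\infty$ and $s(1-a)\to0$.

**Theorem 1.** *Let $m\ge n$, $\sigma>0$ and $\eta>0$. Under Assumptions 1 and 2 there is $a_0<1$ such that, for every $a\in(a_0,1)$ and every policy,*
$$\liminf_{t\to\infty}\frac1t\log|x_t|\ge\log\frac\sigma{\sigma_*}-\eta\qquad\text{almost surely.}$$

*Proof:* **Step 1: one block.** Consider a block of $\ell+1$ steps and call its first time $0$. Condition on the seed and on all coefficients and noises that produced $x_0$. In particular $\Phi=\Phi_{-1}$ is fixed. Expectations in Steps 1–3 are conditional on this information.

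The posterior within the block follows (6), restarted with $P_0=\sigma^2I$ and $\hat\Theta_0=s(a\Phi+(1-a)\bar\Phi)$. Thus $P_t\preceq(\ell+1)\sigma^2I$. Put
$$\bar x_t=\frac{x_t}{\sqrt{S_{t-1}}}=v_{t-1}+g_t,\qquad v_t=\frac{\hat\Theta_tz_t}{\sqrt{S_t}},\qquad \zeta_t=\frac{z_t}{\sqrt{S_{t-1}}}.$$
Since $S_0\ge\sigma^2|x_0|^2$, Lemma 4.2 gives
$$|x_{\ell+1}|^2\ge\sigma^{2(\ell+1)}|x_0|^2\,W',\qquad W'=|\bar x_{\ell+1}|^2\det\Gamma_a(\zeta_1,\dots,\zeta_\ell). \tag{10}$$
With $J=J(\Phi)$, define also
$$W=|\bar x_{\ell+1}|^2\det\Gamma(J\bar x_1,\dots,J\bar x_\ell),\qquad W_0=\prod_{t=1}^{\ell+1}\min(1,|\bar x_t|^2).$$
By (G2), both $W$ and $W'$ are at least $W_0$. By (F1), the $L^2$ norm of $\log W_0$ is at most $C(\ell+1)$ under every policy.

Fix $M\ge1$ and let $\varphi(y)=\log\min(y,M)$. Fix a compact set $\mathcal K$ of matrices whose input block has rank $n$.

**Step 2: the input must nearly cancel the dynamics.** We claim that
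$$\mathbb E\varphi(W')\ge\mathbb E\varphi(W)-o(1)\quad\text{as }a\uparrow1, \tag{11}$$
uniformly over policies, pasts and $\Phi\in\mathcal K$.

Take $R$ large. Discard the event that $W_0<M/R^2$ or some $|g_t|>R$. Its probability tends to zero uniformly as $R\to\infty$. Both $\varphi(W)$ and $\varphi(W')$ lie in $[\log W_0,\log M]$, so its contribution to (11) does too. Two cases remain.

Suppose one of $|\zeta_1|,\dots,|\zeta_\ell|,|\bar x_{\ell+1}|$ exceeds $R$. Then (G2) gives $W'\ge R^2W_0\ge M$, so $\varphi(W')\ge\varphi(W)$.

Suppose none does. For $1\le t\le\ell$ we have $|v_t|\le2R$ and $S_t/S_{t-1}\le1+(\ell+1)\sigma^2R^2$. Hence $\hat\Theta_t\zeta_t=\sqrt{S_t/S_{t-1}}\,v_t$ is bounded independently of $s$. Each correction $g_{t+1}z_t^{\rm T}P_t/\sqrt{S_t}$ in (6) has norm at most $R\|P_t\|^{1/2}$, so $\hat\Theta_t-s\Phi$ is bounded too. It follows that $\Phi\zeta_t=O(1/s)$.

Write $\Phi=[A\ B]$ and $\zeta_t=(\bar x_t,\bar u_t)$. Then
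$$\zeta_t=J\bar x_t+\binom0{B^\dagger\Phi\zeta_t}+\binom0{(I-B^\dagger B)\bar u_t}.$$
The last term is orthogonal to the range of $J$. If $\Pi$ is the orthogonal projection onto that range, then $\Pi\zeta_t=J\bar x_t+O(1/s)$. By (G3) and uniform continuity on bounded sets, $W'\ge W-o(1)$. Both numbers are at least $M/R^2$, so $\varphi(W')\ge\varphi(W)-o(1)$. Letting $a\uparrow1$ and then $R\to\infty$ proves (11).

**Step 3: steering cannot help.** In $W$, replace $\bar x_{\ell+1},\bar x_\ell,\dots,\bar x_1$, in this order, by fresh standard Gaussian vectors. When $\bar x_t$ is replaced, condition on the history up to time $t-1$ and on the replacements already made. Then $v_{t-1}$ is fixed, and by (G1) the expression is a positive semidefinite form in $v_{t-1}+g_t$. By (F1), the replacement does not increase the mean of $\varphi$. Therefore
$$\mathbb E\varphi(W)\ge\psi_M(\Phi):=\mathbb E\,\varphi\big(|g_{\ell+1}|^2\det\Gamma(Jg_1,\dots,Jg_\ell)\big).$$
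As $M\to\infty$, $\psi_M(\Phi)$ increases to $h_0(\ell,D(\Phi))+\mathbb E\log|g_1|^2$.

**Step 4: many blocks.** Let $\psi=\psi_M-\eta$ on $\mathcal K$, and $\psi=-C(\ell+1)$ elsewhere. By Lemma 4.1 and dominated convergence, we can choose $\ell$, and then $M$ and $\mathcal K$, so that
$$\mathbb E\psi(\Phi_0)\ge2(\ell+1)(-\log\sigma_*-\eta).$$
For $a$ close to $1$, the variable $\varphi(W')$ of each block has conditional mean at least $\psi(\Phi_{-1})$, and its second moment is bounded. Sum the logarithm of (10) over consecutive blocks. The martingale strong law and the ergodic theorem for $\Phi$ give the stated bound along the block endpoints.

Finally, $x_t\ne0$ almost surely for $t\ge1$. Starting the blocks at each of the times $1,\dots,\ell+1$ therefore covers all $t$. ∎

**Theorem 2.** *Let $m\ge n$ and $0<\sigma<\sigma_*$. Under Assumption 1 there is $a_0<1$ such that, for every $a\in(a_0,1)$, Red Queen keeps the state bounded in probability.*

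*Proof:* By Lemma 4.1, fix $\varepsilon\in(0,1]$ with $\log\sigma+\mathbb E\Lambda_\varepsilon(D(\Phi_0))<0$. Constants $C$ may depend on $n,m,\bar\Phi,\sigma,\varepsilon$, but not on $s$ or the epoch. Take $s$ large and put $R=(\log s)^{20}$, so that $R^C/s\to0$. We verify Lemma 4.3 for one epoch, whose times we call $0,\dots,L$.

**Step 1: a crude bound and a good event.** On every path,
$$V_{t+1}\le e^{c_t}V_t,\qquad c_t=2\log\big(2+s+\|\Theta_t\|+\|\hat\Theta_t\|+|w_{t+1}|\big).$$
Put $Q=\sum_{t<L}c_t$. Since $\hat\Theta_t$ is a conditional mean of $\Theta_t$, Jensen's inequality bounds all moments of $Q$ uniformly over epochs. It also gives
$$\mathbb E[L^2Q^2\mid\mathcal F_0]\le C\sqrt R\;\mathbb E[1+\|\Phi_0\|^2\mid\mathcal F_0]. \tag{12}$$

Let $P_t^{uu}$ be the input block of $P_t$. Call the epoch *good* if the following hold for all $t<L$, and *bad* otherwise.

- **(a)** $\|\Phi_0\|\le R$, $\operatorname{smin}(B_0)\ge s/R$, $\|\Theta_t-\Theta_0\|\le R$ and $|w_{t+1}|\le R$.
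- **(b)** $|g_{t+1}|\le R$ and $\operatorname{smin}[g_{m+1}\cdots g_{m+n}]\ge1/R$.
- **(c)** $\|B_t-\hat B_t\|_F^2\le R^2\operatorname{tr}P_t^{uu}$ and $\|\Theta_t-\hat\Theta_t\|_F^2\le R^2\operatorname{tr}P_t$.

The entries of $\Theta_t-\Theta_0$ have variance at most $2\sigma^2L$. So (F3) and Markov's inequality show that (a) fails with probability at most $C/R$. They also show that (b) and (c) fail with conditional probability at most $C/R$ given $\mathcal F_0$.

**Step 2: the leader becomes accurate.** Write $|v|_P=(v^{\rm T}Pv)^{1/2}$. For a probing time $j<m$, (7) gives
$$|(0,e_{j+1})|_{P_j^+}\le\frac{|z_j|_{P_j^+}+|(x_j,0)|_{P_j^+}}{sV_j}\le\frac{1+s|x_j|}{sV_j}\le1.$$
Hence $\operatorname{tr}P_t^{uu}\le m(1+\sigma^2L)$ for $m\le t<L$.

Assume the epoch is good. For these $t$ we then have $\operatorname{smin}(\hat B_t)\ge s/(2R)\ge1$ and $\|\hat A_t\|\le sR^C$. So $\|K_t\|\le R^C$ and $\hat\Theta_tz_t=0$. With $J_t=\binom I{K_t}$,
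$$x_{t+1}=\sqrt{S_t}\,g_{t+1}\quad(m\le t<L),\qquad z_t=\sqrt{S_{t-1}}\,J_tg_t\quad(m<t<L).$$

Put $r=m+n+1$. Since $S_{j-1}\ge1$, (7) gives $|J_jg_j|_{P_t}\le R^C$ for $m<j<r\le t<L$. Subtracting the input component gives $|(g_j,0)|_{P_t}\le R^C$. By (b), $\operatorname{tr}P_t\le R^C$. By (a) and (c), $\|\hat\Theta_t/s-\Phi_0\|\le R^C/s$.

The map $J(\cdot)$ is invariant under scaling, and its derivative is at most $R^C$ within distance $1/(2R)$ of $\Phi_0$. Therefore
$$\|J_t-J(\Phi_0)\|\le R^C/s\qquad(r\le t<L). \tag{13}$$

**Step 3: the gain of a good epoch.** Choose a constant $b$ with $\sigma^2(b-1)^2\ge2/(\varepsilon\sigma^2)$ and $b>1$. Let $\mathcal E$ be the event that $V_t>b$ throughout the epoch. Off $\mathcal E$ we have $\log V_L\le\log b+Q$. On $\mathcal E$, (7) gives $1/S_t\le\varepsilon\sigma^2/2$.

On $\mathcal E$, in a good epoch, apply (9) with $T=L-1-r$. Put $H=\Gamma(J_rg_{r+1},\dots,J_rg_{r+T})$. The three terms of (9) satisfy the following bounds.

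- The diagonal term is at most $\varepsilon\sigma^2I/2$.
- The middle term has rank at most $n+m$ and norm at most $R^C$.
- The last term is within $R^C/s$ of $\sigma^2H$, by (13) and $1-a^{2L}\le L\sigma^2/s^2$.

It follows that $S_{L-1}/S_r\le R^C\sigma^{2T}\det(H+\varepsilon I)$. In a good epoch $c_t\le C\log s$, so $\sqrt{S_r}\le s^CV_0$. Also $V_L\le2R\sqrt{S_{L-1}}$. Hence
$$\log(V_L/V_0)\le Y:=C\log s+T\log\sigma+\tfrac12\log\det(H+\varepsilon I).$$
The variable $Y$ is defined on every path and is at least $-CL$. For a large enough $C$, the variable $\xi=Y+CLQ\mathbf 1_{\rm bad}$ therefore bounds $\log(V_L/V_0)$ on all of $\mathcal E$. Its fourth moment is bounded uniformly over epochs, by Hadamard's inequality.

**Step 4: the mean gain is negative.** The vectors $g_{r+1},g_{r+2},\dots$ are independent of $\mathcal F_r$. So the conditional mean of $\log\det(H+\varepsilon I)$ given $\mathcal F_r$ is $h_\varepsilon(T,J_r^{\rm T}J_r)$. Using (4) and (13) in a good epoch, and (8) in a bad one,
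$$h_\varepsilon(T,J_r^{\rm T}J_r)\le h_\varepsilon(T,D(\Phi_0))+1+CLQ\mathbf 1_{\rm bad}.$$
Moreover, $LQ\mathbf 1_{\rm bad}\le\sqrt R\,\mathbf 1_{\rm bad}+L^2Q^2/\sqrt R$. By (12) and the Markov property, $\mathbb E[\xi\mid\mathcal F_0]\le\mathbb E[f(\Phi_0)\mid\mathcal F_0]$, where
$$f(\Phi)=T\log\sigma+\tfrac12h_\varepsilon(T,D(\Phi))+C\Big(\log s+\|\Phi\|^2+\sqrt R\;\mathbb P\big(\text{(a) fails}\mid\Phi_0=\Phi\big)\Big).$$
This function lies in $L^4$ and is the same for every epoch. Since $\log s=o(L)$, the bound (8) and Fatou's lemma give
$$\limsup_{s\to\infty}\mathbb Ef(\Phi_0)/L\le\log\sigma+\mathbb E\Lambda_\varepsilon(D(\Phi_0))<0.$$
Lemma 4.3 now applies with $Q_k=\log b+Q$. ∎

### 4.3 Fewer Inputs than States

**Theorem 3.** *Let $1\le m<n$ and $\nu=\lceil n/m\rceil$, and let Assumptions 1 and 2 hold.*

*(i) For all $a$, all $s$ and every policy, almost surely*
$$\liminf_{t\to\infty}t^{-1}\log|x_t|\ge\log s+\nu^{-1}\log\kappa-C_n.$$

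*(ii) Fix $\bar\Phi$ and $0<\theta<1/\nu$, and let $s=\kappa^{-\theta}$. For all small $\kappa$, some policy keeps the state bounded in probability.*

In particular, for every fixed $\sigma>0$, every policy diverges once $a$ is close enough to $1$.

*Proof:* (i) Fix $t\ge1$. Condition on the seed, all the noise, and all $\Phi_j$ with $j\ne t$. Then $z_t$ is fixed, and the entries of $\Phi_t$ are independent Gaussians of variance $\kappa^2/(1+a^2)$.

The inputs $u_{t+1},\dots,u_{t+\nu-1}$ move $x_{t+\nu}$ within a subspace of dimension at most $(\nu-1)m<n$. This subspace is determined by $\Phi_{t+1},\dots,\Phi_{t+\nu-1}$. Choose a unit vector $c$ orthogonal to it. Then $c^{\rm T}x_{t+\nu}$ equals $c^{\rm T}A_{t+\nu-1}\cdots A_{t+1}\Theta_tz_t$ plus a fixed number. Hence
$$|x_{t+\nu}|\ge|N_t|\,\frac{\kappa s^\nu}{\sqrt2}\,|x_t|\prod_{j=t+1}^{t+\nu-1}\operatorname{smin}(A_j/s),$$
where $N_t$ is $c^{\rm T}x_{t+\nu}$ divided by its conditional standard deviation.

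The variable $N_t$ is conditionally Gaussian with variance one, and the conditioning determines $N_{t-\nu},N_{t-2\nu},\dots$. By (F1), $\min(0,\log|N_t|)$ has bounded conditional first and second moments given those variables. Take logarithms and sum along each residue class modulo $\nu$. The martingale strong law, the ergodic theorem and (F3) give the claim.

(ii) We use two classical facts.

- On an open set of pairs $\Phi=[A\ B]$ of full measure, there is a rational gain $K(\Phi)$ with $(A+BK(\Phi))^\nu=0$. It comes from the controller form of Luenberger (1967).
- For a controllable pair driven by an input that is persistently exciting of order $n+1$, the state–input vectors span $\mathbb R^{n+m}$ (Willems et al., 2005). A Gaussian input of length $N=(m+1)(n+1)$ has this property almost surely.

Choose an integer $p$ with $p-1-\theta(N+\nu p)\ge1$, and use epochs of length $L=N+\nu p$. For $j<N$ play $u_j=\kappa^{-1}s^jV_0\epsilon_j$, with fresh standard Gaussian vectors $\epsilon_j$. The scaled states $\tilde x_j=\kappa x_j/(s^jV_0)$ satisfy
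$$|\tilde x_0|\le\kappa,\qquad \tilde x_{j+1}=\Phi_j\binom{\tilde x_j}{\epsilon_j}+\frac{\kappa\,w_{j+1}}{s^{j+1}V_0}.$$
Let $\hat\Phi$ be the minimum-norm least-squares fit to these $N$ transitions. For the remaining $\nu p$ steps use the gain $K(\hat\Phi)$, or the gain $0$ if it is undefined or has norm above $1/\kappa$.

Let $\omega$ collect $\Phi_0$ and the variables $G,w,\epsilon$ of the epoch. Its law does not depend on $\kappa$. For almost every $\omega$, the following estimates hold as $\kappa\to0$, uniformly in $x_0$.

We have $\Phi_j=\Phi_0+O(\kappa)$. So the scaled data are within $O(\kappa)$ of those of the frozen noiseless plant started at zero, and the latter have full rank. Hence $\hat\Phi=\Phi_0+O(\kappa)$. Each closed-loop matrix is then $s(Z+O(\kappa))$ for a fixed $Z$ with $Z^\nu=0$, and their product is $O(s^{\nu p}\kappa^p)$.

Also $|x_N|=O(s^NV_0/\kappa)$, and the later noise contributes $O(s^L)$. With $b=\kappa^{-L-1}$, it follows that
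$$\sup_{V_0>b}V_L/V_0=O(s^L\kappa^{p-1}+s^L/b)=O(\kappa).$$

Let $\xi(\omega)$ be the larger of $\log\kappa$ and the logarithm of this supremum. It is measurable, because the closed loop is semialgebraic. On every path,
$$\max_{t\le L}\log(V_t/V_0)\le Q:=C\log\big((2+|\omega|)/\kappa\big).$$
Fatou's lemma gives $\limsup_{\kappa\to0}\mathbb E\xi/\log(1/\kappa)\le-1$. Apply Lemma 4.3 with $\mathcal E=\{V_0>b\}$, $f(\Phi)=\mathbb E[\xi\mid\Phi_0=\Phi]$ and $Q_k=\log b+Q$. ∎

### 4.4 The Value of the Determinant

**Theorem 4.** *For $D\succ0$, put $\tau=\operatorname{tr}D^{1/2}$ and $\delta=\|D^{1/2}\|/\tau$. With an absolute constant $C$,*
$$\big|\Lambda(D)-\log(\sqrt e\,\tau/2)\big|\le C\sqrt\delta.$$

For $D=I$, the first moment below is the fermionant of Chandrasekharan and Wiese (see Mertens and Moore, 2011). We bound it by the capacity method of Gurvits (2008). Mai and Speicher (2024) prove a related determinant–capacity formula in free probability.

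*Proof:* Scale and rotate so that $\tau=1$ and $D=\operatorname{diag}(d_j)$. Put
$$X=\log\det\Gamma(D^{1/2}g),\qquad F(k)=\log\mathbb Ee^{kX},\qquad c=\log(e/4).$$

**Step 1: the second moment.** As in Lemma 4.1, $e^X=\prod_tS_t$, where now
$$P_0^+=0,\qquad P_t=P_{t-1}^++D,\qquad S_t=g_t^{\rm T}P_tg_t,\qquad P_t^+=P_t-P_tg_tg_t^{\rm T}P_t/S_t.$$
Let $U=D^{1/2}/2$, and define
$$M_t=P_t-P_t(P_t+U)^{-1}P_t=U-U(P_t+U)^{-1}U,\qquad\mu_t=\operatorname{tr}M_t.$$
The matrix determinant lemma gives
$$S_t\det(P_t^++U)=g_t^{\rm T}M_tg_t\,\det(P_t+U).$$
Since $D=4U^2\preceq2\delta U$,
$$\log\frac{\det(P_t+U)}{\det(P_{t-1}^++U)}\le(1+2\delta)\operatorname{tr}D(P_t+U)^{-1}=(1+2\delta)(2-4\mu_t)\le2-4\mu_t+4\delta.$$
Telescoping yields $e^X\le\prod_tg_t^{\rm T}M_tg_t\,e^{2-4\mu_t+4\delta}$.

The matrix $M_t$ is determined before $g_t$, and $0\preceq M_t\preceq\delta I/2$. So the conditional second moment of $g_t^{\rm T}M_tg_t$ is at most $(\mu_t+\delta/2)^2$. As $\max_xxe^{2-4x}=e/4$, we obtain
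$$F(2)\le2T(c+6\delta). \tag{14}$$
Jensen's inequality gives the upper bound on $\Lambda$.

For $\delta>1/4$, the lower bound follows from (G2). Assume from now on that $\delta\le1/4$.

**Step 2: the first moment.** Let $\mathsf M=[\min(i,j)]$. Expanding the exterior product in the coordinates of the $g_t$ gives
$$\mathbb Ee^X=\sum\prod_j\det(d_j\mathsf M[I_j]),$$
where the sum runs over partitions of $\{1,\dots,T\}$ into labeled, possibly empty sets $I_1,\dots,I_n$. This is the coefficient of $y_1\cdots y_T$ in
$$p(y)=\prod_j\det(I+d_j\mathsf M\operatorname{diag}y)=\prod_j\det(\mathsf M^{-1}+d_j\operatorname{diag}y).$$

The polynomial $p$ has nonnegative coefficients. It is also stable, meaning that it has no zero with all $\operatorname{Im}y_t>0$. For such polynomials, the coefficient in question is at least $e^{-T}\inf_{y>0}p(y)/\prod_t y_t$.

We recall Gurvits's induction for this bound. Fixing all but one variable at positive values leaves a real-rooted $q$ with nonnegative coefficients. If $q(0)>0$, then $q(y)\le q(0)e^{yq'(0)/q(0)}$, so $q'(0)\ge e^{-1}\inf_{y>0}q(y)/y$. If $q(0)=0$, this last inequality is immediate. Differentiating in one variable and setting it to zero leaves a polynomial that is stable or zero, so the step can be repeated.

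Now $\mathsf M^{-1}$ dominates the Laplacian of the path on $T$ vertices. Adding the edge that closes the path multiplies each determinant by at most $T$, because the path has resistance $T-1$. With $\Delta$ the Laplacian of the cycle,
$$p(y)\ge T^{-n}\prod_j\det(\Delta+d_j\operatorname{diag}y).$$
The logarithm of the right side is convex in $\log y$ and invariant under cyclic shifts. So it suffices to consider constant $y_t=r^2$. For $u>0$,
$$\det(\Delta+u^2I)=4\sinh^2\big(T\operatorname{arsinh}(u/2)\big)\ge(1+u)^T\Big(\frac u{1+u}\Big)^2.$$
Concavity gives $\prod_j(1+r\sqrt{d_j})\ge(1+\delta r)^{1/\delta}$. Therefore
$$\inf_y\frac{p(y)}{\prod_t y_t}\ge c_DT^{-n}\inf_{r>0}\ \min(1,r)^{2n}\big[r^{-2}(1+\delta r)^{1/\delta}\big]^T.$$
The bracket is smallest at $r=2/(1-2\delta)$, where it is at least $(1-2\delta)^2e^2/4$. For $r<1/2$, the expression under the infimum is at least $4^{T-n}$. Hence
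$$F(1)\ge T(c-C\delta)-o(T). \tag{15}$$

**Step 3: from moments to the logarithm.** By (G1), $X$ is the logarithm of a quadratic form in each $g_t$. By (F2), any such logarithm $Z$ satisfies $\mathbb Ee^{k(Z-\mathbb EZ)}\le e^{Ck^2}$ for $0\le k\le1$. Jensen's inequality passes this bound to the Doob martingale differences of $X$. Thus $F(k)\le k\mathbb EX+Ck^2T$.

On the other hand, the convexity of $F$, with (14) and (15), gives
$$F(k)\ge(2-k)F(1)-(1-k)F(2)\ge T(kc-C\delta)-o(T).$$
Taking $k=\sqrt\delta$ yields $2\Lambda(D)\ge c-C\sqrt\delta$. ∎

## 5 Examples

The examples below are derived from (5). None relies on simulation. In each of them the limit $a\uparrow1$ is taken first.

### 5.1 Example 1: The Alignment Is Known

Take $m=n$ and $\bar\Phi=[0\ \ bI]$, and let $b\to\infty$. The relative uncertainty in $B_t$ then disappears, as it does for *Alice*.

By (4), $0\le\Lambda(D)-\Lambda(I)\le\frac12\log\|D\|$. The right side tends to zero in probability and is uniformly integrable by (F3). So $\sigma_*$ converges to
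$$\sigma_\circ=e^{-\Lambda(I)}=\frac2{\sqrt e\,n}\big(1+O(n^{-1/2})\big),$$
where the estimate is Theorem 4. This is the benchmark for the next two examples.

### 5.2 Example 2: One State and One Input

For $n=1$, $\det\Gamma(\zeta)=\prod_i\zeta_i^2$. Therefore $\Lambda(D)=\frac12\log D-\frac12(\gamma_E+\log2)$, where $\gamma_E$ is Euler's constant.

Take $m=1$ and $\bar\Phi=0$. Then $D=1/\sin^2\phi$ with $\phi$ uniform, and $-\mathbb E\log|\sin\phi|=\log2$. Hence
$$\sigma_*=\sqrt{e^{\gamma_E}/2}=0.943\ldots,\qquad\sigma_\circ=2\sigma_*.$$
Hiding the gain halves the tolerable drift.

### 5.3 Example 3: Many States

**Corollary 5.1.** *Let $\bar\Phi=0$ and $n\to\infty$.*

*(i) If $m/n\to\beta\in(1,\infty)$, then $\sigma_*\sim2/(\sqrt e\,\mu(\beta)\,n)$, where*
$$\mu(\beta)=\frac{1+\beta}{2\pi}\int_{x_-}^1\sqrt{\frac{x-x_-}{1-x}}\,\frac{dx}{x^{3/2}},\qquad x_-=\Big(\frac{\beta-1}{\beta+1}\Big)^2.$$

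*(ii) If $m=n$, then $\sigma_*\sim\pi/(\sqrt e\,n\log n)$.*

*Proof:* Write $\Phi_0=[A\ B]$. By Theorem 4, it suffices to evaluate $\mathbb E\log\tau$ and to show that $\delta\to0$ in probability.

(i) The matrix $D^{-1}=I-A^{\rm T}(AA^{\rm T}+BB^{\rm T})^{-1}A$ is the $n\times n$ corner of a uniformly random projection of rank $m$ in $\mathbb R^{n+m}$. Its spectral distribution converges in probability to the law with density $\frac{1+\beta}{2\pi x}\sqrt{(x-x_-)/(1-x)}$ on $[x_-,1]$ (Wachter, 1980).

The norm $\|D\|\le1+\|A\|^2/\operatorname{smin}(B)^2$ is bounded in probability. So $\tau/n\to\mu(\beta)$ and $\delta\to0$. Finally, $\tau\ge n$ and $\mathbb E(\tau/n)^2\le1+n/(m-n-1)$, so $\log(\tau/n)$ is uniformly integrable.

(ii) Let $b_1\le\dots\le b_n$ be the singular values of $B$. We use two published estimates.

- $\mathbb P(b_i\le\varepsilon i/\sqrt n)\le(C\varepsilon)^{i^2}$ (Szarek, 1991). In particular, $\mathbb Eb_i^{-1}\le C\sqrt n/i$ for $i\ge2$.
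- For fixed $\gamma>0$, with probability $1-O(1/n)$, we have $b_i=(1+o(1))\pi i/(2\sqrt n)$ uniformly for $n^\gamma\le i\le n/\log n$. This follows from the local Marchenko–Pastur law at the hard edge (Ajanki et al., 2014).

By the first estimate, the indices outside the latter range contribute $O(\gamma\sqrt n\log n)$ in probability to $\sum_ib_i^{-1}$. Since $\gamma$ is arbitrary, $\sum_ib_i^{-1}\sim\frac2\pi\sqrt n\log n$ in probability. The same holds for the sum over $i\le k=\lfloor n/\log n\rfloor$.

With $\|\cdot\|_*$ the trace norm, $\|B^{-1}A\|_*\le\tau\le n+\|B^{-1}A\|_*$. In the singular basis of $B$, the rows $\alpha_i$ of $A$ are still independent standard Gaussians, and
$$\operatorname{smin}[\alpha_1\cdots\alpha_k]\sum_{i\le k}b_i^{-1}\le\|B^{-1}A\|_*\le\max_i|\alpha_i|\sum_ib_i^{-1}.$$
Both prefactors are $(1+o(1))\sqrt n$ with probability $1-O(1/n)$. Hence $\tau/(n\log n)\to2/\pi$ in probability. Also $\|D^{1/2}\|\le1+\|A\|/b_1$ is $O(n)$ in probability, so $\delta\to0$.

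It remains to pass to the mean of the logarithm. The first estimate bounds $\mathbb E(\tau/(n\log n))^{1/2}$, which controls the upper tail. For the lower tail, $\tau\ge n$ always, and $\tau\ge\frac14n\log n$ with probability $1-O(1/n)$. Thus $\mathbb E\log\tau=\log(\frac2\pi n\log n)+o(1)$. ∎

With as many inputs as states, losing the alignment matrix costs a factor $\frac2\pi\log n$. Any fixed proportion of spare inputs reduces this to the constant $\mu(\beta)$.
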